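# Locating a Semi-Obnoxious Facility in Fixed Dimension – A Discretization along the Singularities of the Gauges

Claude

*Autonomous unpublished manuscript*

We consider the location of a facility in $\mathbb R^n$, $n$ fixed, among $M$ attraction and repulsion points with mixed semialgebraic gauges. For polyhedral gauges, Wagner, Martínez-Legaz and Tammer reduce this non-convex problem to one linear program for each point of a grid, whose size can be of order $M^n$. We replace the grid by a discretization adapted to the singularities of the gauges. Suppose that each gauge is analytic, with a quantitative bound on the radius of convergence, outside a given set of dimension at most $s$. Then the global minimum over a compact semialgebraic set can be found up to $2^{-L}$ in deterministic time $M^{s+1}L^{O(1)}$, where $L$ also bounds $\log M$ and the length of each single datum. For Euclidean distances the time is nearly linear in $M$; this includes the unconstrained problem whenever its value is finite. Under the Strong Exponential Time Hypothesis, the exponent $s+1$ is optimal for every $1\le s\le n-1$, and the exponent $n$ is optimal for mixed polyhedral gauges.

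*Keywords:* Locational analysis, obnoxious facilities, D.C. optimization, semialgebraic gauges, discretization, fine-grained complexity

## 1. Introduction

A semi-obnoxious facility should be close to those who use it and far from those whom it disturbs. The standard model minimizes a weighted sum of distances to attraction points minus a weighted sum of distances to repulsion points. Its objective is a difference $g-h$ of convex functions and may have many local minima.

For polyhedral gauges the problem is finite in nature. Nickel and Dudenhöffer [15] treated the planar case. In any dimension, Wagner, Martínez-Legaz and Tammer [21, Theorem 4.11] proved that the grid points with respect to repulsion form a finite dominating set for the Toland-Singer dual. Löhne and Wagner [14] and vom Dahl and Löhne [7] need only one of $g$ and $h$ to be polyhedral, and Wagner [20] studied Manhattan distances. None of these results covers Euclidean attraction together with Euclidean repulsion.

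That case is usually solved by global search methods, see [4, 8]. General cutting-plane bounds for D.C. programs grow like a power of $1/\varepsilon$, where $\varepsilon$ is the accuracy [16]. So does the running time of Vigneron's scheme for sums of non-negative algebraic functions [19]. For Euclidean distances without repulsion, a time nearly linear in the number of points and polynomial in $\log(1/\varepsilon)$ was obtained in [5] by means of convexity. We know of no earlier bound of this kind in the presence of repulsion.

In this paper the dimension $n$ is fixed and the gauges are semialgebraic. Theorem 4.7 reduces the problem on a compact semialgebraic set, up to an error $2^{-L}$, to $M^{s+1}L^{O(1)}$ small polynomial programs. Here $s$ bounds the dimension of the singular sets of the gauges, in the quantitative sense of Definition 3.2. The value $s=n-1$ is always admissible and reproduces the exponent of the polyhedral grid. The main point is that the exponent drops with $s$, down to $1$ for Euclidean distances in every fixed dimension. Theorem 5.6 shows that none of the exponents $2,\dots,n$ can be lowered unless the Strong Exponential Time Hypothesis (SETH) [13] fails. For the orthogonal images of one planar unit ball this gives a dichotomy under SETH: the exponent is $1$ if the gauge is analytic off the origin, and $2$ otherwise.

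The closest earlier method is that of Ghosh, Goldberg and Hollender [11]. They compute electrostatic equilibria in fixed dimension by Taylor approximation on a non-uniform grid, followed by a solver for polynomial systems. For $s=0$ we combine this idea with the hierarchical summation of local expansions from the fast multipole method [12]. For $s>0$ we use a recursion that restricts the problem to tubes around the singular sets. Holomorphic charts of polynomial complexity for semialgebraic sets were developed in [3], and the exponent $s+1$ also occurs in nearest neighbor search among $s$-flats [1]. Our lower bound uses two classical tools, the Chinese remainder theorem and the expansion of a periodic function into plane waves. For hardness results on related geometric problems see [9, 10].

Section 2 states the model, and Section 3 collects the preliminaries. In Section 4 we bound the size of nearly optimal solutions, study singular sets and prove the discretization result. Section 5 contains the algorithm, two special cases and the lower bound.

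## 2. The Model

A *unit ball* is a compact convex set $B\subseteq\mathbb R^n$ with the origin in its interior. Its gauge is
$$\gamma_B(x)=\min\{\lambda\ge0\mid x\in\lambda B\}=\max_{y\in B^*}\langle x,y\rangle,$$
where $B^*$ is the polar set. We are given points $a^m\in\mathbb Q^n$, non-zero integer weights $w_m$ and unit balls $B_m$ with gauges $\gamma_m$, for $m=1,\dots,M$. Positive weights mark attraction and negative weights repulsion. Put
$$g(x):=\sum_{w_m>0}w_m\gamma_m(x-a^m),\qquad h(x):=\sum_{w_m<0}|w_m|\gamma_m(x-a^m),\qquad f:=g-h.$$
For a non-empty compact set $X\subseteq\mathbb R^n$ we consider
$$\min_{x\in X}f(x).\tag{P$_X$}$$
The unconstrained problem is denoted by (P) and its value by $\alpha$. By Toland-Singer duality [17, 18], $\alpha$ is also the value of
$$\inf_{y\in\operatorname{dom}h^*}\{h^*(y)-g^*(y)\}.\tag{D}$$

For polyhedral gauges and finite $\alpha$, Theorem 4.11 of [21] states that (D) is solved by a *dual grid point*, that is, by an extreme point of some $\partial h(x)$. There are finitely many of these, and they depend on $h$ only. No such finite set exists for $h=\|\cdot\|_2$ and $n\ge2$: if $g=2\|\cdot-a\|_2$ with $a\neq0$, the only solution of (D) is $a/\|a\|_2$.

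We assume that $X$ and the $B_m$ are given by Boolean combinations of polynomial inequalities with integer coefficients, in dense encoding. Throughout, $L\ge2$ is an integer that bounds $\log_2M$, the encoding length of $X$, and the encoding length of each *single* triple $(a^m,w_m,B_m)$. We seek a feasible point whose value exceeds the infimum by at most
$$\varepsilon:=2^{-L}.$$
Increasing $L$ gives any desired accuracy. The dimension $n$ is fixed, and all implied constants may depend on it. Time is measured in bit operations on a random access machine.

## 3. Preliminaries

We write $\|\cdot\|$ for the maximum norm on $\mathbb R^k$ and $\mathbb C^k$, and $\operatorname{dist}$ for the associated distance. The real cube with center $b$ and radius $r\ge0$ is $C(b,r):=b+[-r,r]^k$.

### 3.1. Semialgebraic Computations

We call a set, function, point or number *short* if it is defined over the ordered field of real numbers by a first-order formula with integer coefficients, length $L^{O(1)}$ and $O(1)$ variables. For a family of short objects these bounds are understood to be uniform.

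**Proposition 3.1 ([6], [2, Chapter 11]).** *For a fixed number of variables, quantifier elimination and cylindrical algebraic decomposition, with defining formulas and sample points for the cells, take polynomial time.*

We use the following standard consequences. The objects in (S1)–(S3) can be computed in time $L^{O(1)}$.

- **(S1)** A non-zero short number has modulus between $2^{-L^{O(1)}}$ and $2^{L^{O(1)}}$ and can be approximated to $L^{O(1)}$ digits. For a short polynomial on a bounded short set, one can find a short $\varepsilon$-minimizer or detect that the set is empty.
- **(S2)** A short set with empty interior lies in the zero set of a non-zero short integer polynomial.
- **(S3)** A bounded short set of dimension at most $s$ is a union of $L^{O(1)}$ images $\pi(\Omega)$, with short maps $\pi$ and bounded short sets $\Omega\subseteq\mathbb R^s$.
- **(S4)** A non-empty intersection of finitely many short sets contains a short point, however many sets there are.

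For (S2), multiply the non-zero polynomials of a quantifier-free description. For (S3), note that each cell projects injectively to at most $s$ coordinates. For (S4), decompose with respect to all the polynomials involved. Each projection polynomial arises from at most two polynomials of the preceding level. Each coordinate of a sample point can be chosen as $0$, a root, a root plus or minus one, or the midpoint of two roots. Hence the length of a sample point does not depend on the number of polynomials.

### 3.2. Singular Sets

**Definition 3.2.** Let $c:\mathbb R^k\to\mathbb R$ and $\kappa\ge1$. A non-empty closed semialgebraic set $\Sigma\subseteq\mathbb R^k$ is a *singular set of $c$ with constant $\kappa$* if, for every real $u\notin\Sigma$, there is a holomorphic function on the polydisc
$$\{z\in\mathbb C^k\mid\|z-u\|<\operatorname{dist}(u,\Sigma)/\kappa\}$$
that agrees with $c$ at the real points of this polydisc. It is a singular set of a pair $(c,U)$, where $U\subseteq\mathbb R^k$, if in addition $\operatorname{bd}U\subseteq\Sigma$.

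**Example 3.3.** (a) The Euclidean norm has the singular set $\{0\}$ with $\kappa=3n$. Indeed, if $x$ is real and $\|z\|_2\le\|x\|_2/3$, then $\sum_j(x_j+z_j)^2$ differs from $\|x\|_2^2$ by at most $\frac79\|x\|_2^2$, so it has a holomorphic square root.

(b) By compactness and homogeneity, every gauge that is real-analytic off the origin has the singular set $\{0\}$ with some constant. This applies to the $\ell_p$ norm when $p$ is an even integer.

(c) For $1\le s\le n-1$, the computation in (a) shows that the norm
$$\|x\|_2+\|(x_{s+1},\dots,x_n)\|_2\tag{1}$$
has the singular set $\mathbb R^s\times\{0\}$ with $\kappa=3n$.

(d) If $\Sigma$ is a singular set of $\gamma$ with constant $\kappa$ and $A$ is an invertible real matrix, then $A^{-1}\Sigma$ is a singular set of $\gamma\circ A$ with constant $\kappa\|A\|\|A^{-1}\|$.

## 4. Discretization Results

We first show that nearly optimal points of moderate size exist. We then approximate the distance functions by polynomials away from their singular sets, and finally combine the two results.

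### 4.1. Existence of Nearly Optimal Solutions of Moderate Size

**Proposition 4.1.** *Let $F_1,\dots,F_N$ be short functions with $\log N\le L^{O(1)}$, and let $S$ be a finite intersection of short sets. If $z\in S$ satisfies $|F_i(z)|\le2^{L^{O(1)}}$ for all $i$, then there is a short point $z'\in S$ with $\sum_iF_i(z')\le\sum_iF_i(z)+\varepsilon/2$.*

**Proof.** Enclose each $F_i(z)$ in an interval $I_i$ with short rational endpoints and length at most $\varepsilon/(2N)$. Apply (S4) to $S\cap\bigcap_iF_i^{-1}(I_i)$. □

Put $f_\infty:=\sum_mw_m\gamma_m$. This function is positively homogeneous, and $f-f_\infty$ is bounded. Thus $\alpha$ is finite if and only if $f_\infty\ge0$, that is,
$$\sum_{w_m<0}|w_m|B_m^*\subseteq\sum_{w_m>0}w_mB_m^*.\tag{2}$$
This is the criterion of [21, Theorem 4.2]. For non-polyhedral gauges a finite infimum need not be attained, and the next statement serves as a substitute.

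**Proposition 4.2.** *Assume (2) and one of the following conditions:*

*(a) each attraction gauge is polyhedral or differentiable off the origin;*

*(b) all unit balls coincide.*

*Then (P) has an $\varepsilon$-optimal point of norm at most $2^{L^{O(1)}}$.*

**Proof.** (a) Suppose first that some attraction gauges are polyhedral. For each of them, take the cones over the facets of $B_m$, translated to $a^m$. The common refinement covers $\mathbb R^n$ by pointed polyhedra on which all polyhedral attraction distances are affine. Each vertex is the intersection of $n$ short hyperplanes, so its norm is at most some $R_0=2^{L^{O(1)}}$.

Consequently, every $x$ with $\|x\|>R_0$ can be written as $v+ru$ with $\|v\|\le R_0$, $\|u\|=1$ and $r>0$, such that these distances are affine on $v+\mathbb R_+u$. If no attraction gauge is polyhedral, take $R_0=0$ and $v=0$.

The functions $\chi_m(r):=\gamma_m(v+ru-a^m)-r\gamma_m(u)$ are bounded and, by subadditivity, non-increasing. Moreover,
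$$f(v+ru)=rf_\infty(u)+\sum_mw_m\chi_m(r).$$
The first term and the repulsion terms are non-decreasing in $r$. For a polyhedral attraction gauge, $\chi_m$ is affine and bounded, hence constant.

A differentiable attraction gauge is continuously differentiable off the origin. Hence $\chi_m(r)\to\langle\nabla\gamma_m(u),v-a^m\rangle$ uniformly for $\|u\|=1$ and $\|v\|\le R_0$. So there is a least $R_m\ge0$ such that
$$w_m\bigl(\chi_m(R_m)-\chi_m(r)\bigr)\le\varepsilon/M$$
for all $r\ge R_m$ and all such $u,v$. This number is short. Let $R$ be the largest $R_m$, or $0$ if there is none. Then $R\le2^{L^{O(1)}}$ by (S1), and $f(v+Ru)\le f(v+ru)+\varepsilon$ for $r\ge R$. Thus the minimum of $f$ on $C(0,R_0+R)$ is at most $\alpha+\varepsilon$.

(b) Now $f_\infty$ is short, and $f$ is the sum of $f_\infty$ and the short functions $w_m(\gamma_m(x-a^m)-\gamma_m(x))$. The latter are bounded in modulus by $2^{L^{O(1)}}$. Take an $\varepsilon/2$-optimal point $x$ with $f(x)\le f(0)$. Then $0\le f_\infty(x)\le2^{L^{O(1)}}$, and Proposition 4.1 gives a short $\varepsilon$-optimal point. □

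### 4.2. Geometrical Properties of Singular Sets

Complex singularities of a function can lie very close to points at which it is real-analytic. The next result accounts for them by a real set of codimension at least one.

**Proposition 4.3.** *Let $c:\mathbb R^k\to\mathbb R$ and $U\subseteq\mathbb R^k$ be short, with $k\ge1$. In time $L^{O(1)}$ one can compute a short singular set of $(c,U)$ with dimension at most $k-1$ and constant $L^{O(1)}$.*

**Proof.** By (S2), applied to the graph of $c$, there is a non-zero short integer polynomial $P(u,y)$ with
$$P(u,c(u))=0\qquad(u\in\mathbb R^k).\tag{3}$$
We take $P$ squarefree. It has positive degree in $y$, and the resultant of $P$ and $\partial P/\partial y$ with respect to $y$ is non-zero. The boundary of $U$ and the set of discontinuities of $c$ are short and have empty interior. Multiply the resultant by a non-zero short polynomial vanishing on both sets, and call the product $Q$.

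On a polydisc with real center that contains no zero of $Q$, the roots of $P(u,\cdot)$ are holomorphic functions of $u$ that never meet. Since $c$ is continuous on the real points of the polydisc, it agrees there with one of them.

Let $d:=\max\{1,\deg Q\}$, let $e_1,\dots,e_k$ be the unit vectors, and put
$$\Sigma:=\{0\}\cup\operatorname{cl}\bigcup_{j=1}^k\{u\in\mathbb R^k\mid\exists t\in\mathbb R:\ Q(u+\mathrm ite_j)=0\}.$$
This set is short and contains $\operatorname{bd}U$. The lines parallel to $e_j$ on which $Q$ vanishes identically lie in a proper algebraic set. Every other line parallel to $e_j$ meets the $j$-th set of the union in at most $d$ points. Hence $\dim\Sigma\le k-1$.

Let $\delta:=\operatorname{dist}(u,\Sigma)>0$ and $u'\in C(u,\delta/2)$. If $Q(u'+ze_j)=0$ with $z\in\mathbb C$, then $u'+(\operatorname{Re}z)e_j\in\Sigma$, so $|z|\ge\delta/2$. Factoring this polynomial in $z$ gives
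$$|\partial_jQ(u')/Q(u')|\le2d/\delta.$$
With $r:=\delta/(4kd)$ it follows that $|Q|\le e^{1/2}|Q(u)|\le2|Q(u)|$ on $C(u,r)$. Repeated use of Markov's inequality yields $|\partial^\mu Q(u)|\le2|Q(u)|(d^2/r)^{|\mu|}$ for every multi-index $\mu$. For complex $z$ with $\|z\|\le r/(4kd^2)$, Taylor's formula now gives
$$|Q(u+z)-Q(u)|\le2|Q(u)|\,(e^{1/4}-1)<|Q(u)|.$$
Thus $\Sigma$ is a singular set with constant $16k^2d^3$. □

Given a singular set $\Sigma$ with constant $\kappa$, put $\theta:=2^{k+2}\kappa$. We say that $C(b,r)$ is *far* from $\Sigma$ if $\operatorname{dist}(b,\Sigma)\ge\theta r$. A cube of radius zero is always far. A cube that is far from a singular set of $(c,U)$ is contained in $U$ or disjoint from it.

For $D\ge1$, let $Z_D\subseteq[-1,1]^k$ be the product grid with $D+1$ equidistant nodes per axis, including the endpoints. Its Lagrange polynomials are denoted by $\ell_\zeta$, $\zeta\in Z_D$.

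**Proposition 4.4.** *Let $c$ be short with singular set $\Sigma$, and let $\Lambda=L^{O(1)}$. There is $D=L^{O(1)}$ such that*
$$\Bigl|c(b+rv)-\sum_{\zeta\in Z_D}c(b+r\zeta)\ell_\zeta(v)\Bigr|\le2^{-\Lambda}\qquad(v\in[-1,1]^k)$$
*for every far cube $C(b,r)$ with $\|b\|\le2^\Lambda$ and $r\in\{0\}\cup[2^{-\Lambda},2^\Lambda]$.*

**Proof.** For $r=0$ the error vanishes. Let $r>0$, and let $\tilde c$ be the holomorphic extension of $c$ to the open polydisc of radius $2^{k+2}r$ around $b$. It satisfies (3) by the identity theorem. If $q(u)$ is the leading coefficient of $P$ in $y$, Cauchy's bound for roots gives $|q\tilde c|\le2^{L^{O(1)}}$ on this polydisc.

Let $\|z-b\|\le2^{k+1}r$, and consider the torus with center $z$ and all radii equal to $r$. Let $q_\mu u^\mu$ be the lexicographically leading term of $q$. Jensen's formula, applied in one variable after the other, shows that the mean of $\log|q|$ over the torus is at least $\log|q_\mu r^{|\mu|}|\ge-L^{O(1)}$. Since $\log|\tilde c(z)|$ is at most the mean of $\log|\tilde c|$, we obtain $|\tilde c(z)|\le2^{\Lambda'}$ with $\Lambda'=L^{O(1)}$.

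By Cauchy's estimates, the coefficient of $v^\mu$ in $\tilde c(b+rv)$ has modulus at most $2^{\Lambda'-(k+1)|\mu|}$. Dropping the terms with some exponent above $D$ therefore causes an error of at most $k2^k2^{\Lambda'-(k+1)(D+1)}$ on $[-1,1]^k$. Interpolation reproduces the remaining polynomial.

In one variable, the $j$-th Lagrange polynomial is bounded by $\binom Dj$ on $[-1,1]$. Hence $\sum_\zeta|\ell_\zeta|\le2^{kD}$, and the interpolation error is at most
$$(1+2^{kD})\,k2^k\,2^{\Lambda'-(k+1)(D+1)}\le k2^{\Lambda'-D}.$$
Choose $D\ge\Lambda+\Lambda'+k$. □

### 4.3. Reduction to Polynomial Programs

The recursion requires a slightly more general problem:
$$\inf\Bigl\{F(u,v):=\sum_{i=1}^Nc_i(u)p_i(v)\ \Big|\ (u,v)\in Y,\ u\in U_1\cap\dots\cap U_N\Bigr\}.\tag{A}$$
Here $u\in\mathbb R^k$ with $k\ge1$, the total number of variables is $O(1)$, and $\log N\le L^{O(1)}$. All data are short. The set $Y$ is bounded, the $p_i$ are rational polynomials, and the functions $c_i:\mathbb R^k\to\mathbb R$ are bounded on bounded sets.

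We say that (A) has *order $s$* if each pair $(c_i,U_i)$ comes with a short singular set $\Sigma_i$ of dimension at most $s$, with a common integer constant $\kappa=L^{O(1)}$. By Proposition 4.3, order $k-1$ can always be achieved. We write $\Sigma:=\bigcup_i\Sigma_i$.

To *solve* (A) means to detect infeasibility or to return a short feasible $\varepsilon$-optimal point. An error $O(\varepsilon)$ suffices in the proofs, since $L$ may be increased by a constant. If (A) is feasible, then (S1) and Proposition 4.1 provide a short feasible $\varepsilon$-optimal point. We denote it by $(u^*,v^*)$ and use it only in the analysis.

**Proposition 4.5.** *A problem (A) of order $0$ can be solved in time $NL^{O(1)}$, by minimizing $NL^{O(1)}$ short polynomials over bounded short sets.*

**Proof.** Each $\Sigma_i$ consists of $L^{O(1)}$ short points. By (S1) we can fix in advance an integer $\Lambda=L^{O(1)}$ such that all points of $Y$ have norm at most $2^\Lambda$, and distinct points of $\Sigma\cup\{u^*\}$ have distance at least $2^{-\Lambda}$.

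Call an index $i$ *near* a cube if the cube is not far from $\Sigma_i$. Starting from $C(0,2^\Lambda)$, split a cube of radius $r$ into $2^k$ equal cubes whenever it has a near index and $2\theta r>2^{-\Lambda}$. The resulting tree has depth $L^{O(1)}$.

The children of a far cube are far, because $\theta r-r/2\ge\theta r/2$. So at a child we only need to examine the indices near its parent. On each level, a given point lies within distance $\theta r$ of at most $(\theta+1)^k$ centers. The total number of cubes and of examined pairs of a cube and an index is therefore $NL^{O(1)}$.

We attach a polynomial in $(u,v)$ to each cube $C$. It inherits the polynomial of its parent; the root starts with $0$. Then we process each index $i$ for which $C$ is the first far cube on the path from the root. If the center of $C$ is not in $U_i$, we discard $C$. Otherwise $C\subseteq U_i$, and Proposition 4.4 gives a short polynomial that approximates $c_i(u)p_i(v)$ within $\varepsilon/N$ for $(u,v)\in Y$, $u\in C$. We add it to the polynomial of $C$. All coefficients are computed as multiples of one sufficiently small number $2^{-L^{O(1)}}$, so the sums remain short. Each examined pair costs $L^{O(1)}$.

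At a leaf $C$ without near indices, we minimize its polynomial over $\{(u,v)\in Y\mid u\in C\}$.

At any other leaf $C$ we have $2\theta r\le2^{-\Lambda}$. Hence exactly one point $a\in\Sigma$ has distance less than $\theta r$ from the center. If $u^*\in C$, then $\|u^*-a\|<2^{-\Lambda}$ and thus $u^*=a$. We discard the leaf unless $a\in C$ and $a\in U_i$ for all near $i$. Otherwise we add approximations of $c_i(a)p_i(v)$, within $\varepsilon/N$, for all near $i$, and minimize over $\{(u,v)\in Y\mid u=a\}$.

Every feasible point of a leaf program is feasible for (A), and the two objectives differ there by at most $\varepsilon$. If (A) is feasible, then $(u^*,v^*)$ is feasible for some leaf program. Hence the best of the points supplied by (S1) is $4\varepsilon$-optimal. □

For $s>0$ the number of cubes could be exponential in $L$. We avoid this by letting one cube slide along a singular set. Only its position, which has $s$ degrees of freedom, then enters the objective non-polynomially.

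**Proposition 4.6.** *A problem (A) of order $s\ge1$ reduces in time $N^2L^{O(1)}$ to $NL^{O(1)}$ problems (A) of order $s-1$, each with $NL^{O(1)}$ terms.*

**Proof.** The number $\delta:=\operatorname{dist}(u^*,\Sigma)$ equals $\operatorname{dist}(u^*,\Sigma_j)$ for some $j$, so it is short. Fix in advance $\Lambda=L^{O(1)}$ such that $\|u^*\|\le2^\Lambda$ and $\delta\in\{0\}\cup[2^{-\Lambda},2^\Lambda]$.

By (S3), write each $\Sigma_j\cap C(0,2^{\Lambda+1})$ as a union of images $\pi(\Omega)$ with $\Omega\subseteq\mathbb R^s$, and extend $\pi$ by $0$ outside $\Omega$. We create one problem for each choice of

- an index $j$ and one of its pairs $(\pi,\Omega)$;
- a radius $r$ that is $0$ or a power of two in $[2^{-\Lambda}/(4\theta),2^\Lambda]$;
- a vector $e\in\mathbb Z^k$ with $\|e\|\le4\theta+1$.

There are $NL^{O(1)}$ choices. Put $b(u'):=\pi(u')+re$. The new variables are $u'\in\mathbb R^s$ and $(v,v')$ with $v'\in\mathbb R^k$, and the new objective is
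$$\sum_{i=1}^N\sum_{\zeta\in Z_D}c_i\bigl(b(u')+r\zeta\bigr)\cdot\ell_\zeta(v')p_i(v).\tag{4}$$
The constraint sets are
$$Y':=\{(u',v,v')\mid u'\in\Omega,\ \|v'\|\le1,\ (b(u')+rv',v)\in Y\},$$
$$U'_i:=\{u'\mid b(u')\in U_i,\ \operatorname{dist}(b(u'),\Sigma_i)\ge\theta r\},$$
where $U'_i$ is attached to all terms with index $i$. These data are short, $Y'$ is bounded, and the coefficient functions are bounded because $\pi$ is. So this is a problem (A) with $u'\in\mathbb R^s$, and Proposition 4.3 gives it order $s-1$.

Let $(u',v,v')$ be feasible and $u:=b(u')+rv'$. For every $i$, the cube $C(b(u'),r)$ is far from $\Sigma_i$ and has its center in $U_i$. Hence $(u,v)$ is feasible for the original problem. By Proposition 4.4, one choice of $D=L^{O(1)}$ makes (4) differ from $F(u,v)$ by at most $\varepsilon$ at all such points.

It remains to show that $(u^*,v^*)$ arises in this way. Let $a\in\Sigma_j$ be a point of $\Sigma$ nearest to $u^*$. Then $\|a\|\le2^{\Lambda+1}$, so $a=\pi(u')$ for one of the pairs $(\pi,\Omega)$ and some $u'\in\Omega$. If $\delta=0$, take $r=0$ and $e=0$. Otherwise take the power of two with
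$$\delta/(4\theta)<r\le\delta/(2\theta),$$
and let $e$ be an integer vector nearest to $(u^*-a)/r$. Then $\|e\|\le4\theta+1$ and $u^*\in C(b(u'),r)$, and
$$\operatorname{dist}(b(u'),\Sigma)\ge\delta-r\ge\theta r.$$
In both cases the cube is far from every $\Sigma_i$ and contains $u^*\in U_i$. Its center therefore lies in $U_i$, so $u'\in U_i'$ for all $i$, as required.

We solve the new problems, map their solutions back, evaluate $F$ at these points within $\varepsilon$, and keep the best. This point is $O(\varepsilon)$-optimal. Construction and evaluation cost $NL^{O(1)}$ per problem. □

**Theorem 4.7 (Discretization Result).** *Let $n$ be fixed, let the data be as in Section 2, and let $0\le s\le n-1$. If $s<n-1$, assume that each gauge is given with a singular set of dimension at most $s$ whose encoding length and constant are at most $L$.*

*(i) Problem (P$_X$) reduces to $M^{s+1}L^{O(1)}$ polynomial programs, each of length $L^{O(1)}$ in $O(1)$ variables. A point $x\in X$ with algebraic coordinates and $f(x)\le\min_Xf+2^{-L}$ can be computed deterministically in total time*
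$$M^{s+1}L^{O(1)}.$$

*(ii) Under the assumptions of Proposition 4.2, $2^{-L}$-optimal points of (P) and (D) can be computed within the same bound. The dual point is returned as a sum of at most $M$ algebraic vectors.*

**Proof.** (i) Propositions 4.5 and 4.6 and induction on $s$ show that a problem (A) of order $s$ is solved in time $N^{s+1}L^{O(1)}$, with at most that many polynomial programs. The recursion has depth at most $n$, so all objects remain short and the number of variables remains bounded.

Problem (P$_X$) is the case with no variable $v$ and with $Y=X$, $U_m=\mathbb R^n$, $c_m=\gamma_m(\cdot-a^m)$ and $p_m=w_m$. It has order $s$: translate the given singular sets if $s<n-1$, and use Proposition 4.3 if $s=n-1$.

(ii) Apply (i) to the cube provided by Proposition 4.2, with accuracy $\varepsilon/2$ in both statements, and let $x$ be the result. For each repulsion index choose a short maximizer $y^m$ of $\langle x-a^m,\cdot\rangle$ on $|w_m|B_m^*$. Then $y:=\sum y^m\in\partial h(x)$, and Fenchel's inequality gives
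$$h^*(y)-g^*(y)\le\bigl(\langle x,y\rangle-h(x)\bigr)-\bigl(\langle x,y\rangle-g(x)\bigr)=f(x)\le\alpha+\varepsilon.\qquad\square$$

For Euclidean distances, Example 3.3(a) gives $s=0$, and (2) reads $\sum_mw_m\ge0$. Thus every Euclidean instance of (P) with finite value is solved up to $2^{-L}$ in time $ML^{O(1)}$, whether or not the infimum is attained.

## 5. An Algorithm for Solving the Location Problem and Its Optimality

The proofs of Section 4 give the following procedure.

**Algorithm 5.1.** *(Solving (P$_X$) or (P))*

*Input:* The data of Theorem 4.7.

*Output:* An $\varepsilon$-optimal location.

1. For (P), let $X$ be the cube from Proposition 4.2.
2. Write (P$_X$) as a problem (A) of order $s$.
3. Apply Proposition 4.6 repeatedly, until all problems have order $0$.
4. Solve these problems by Proposition 4.5.
5. Map the solutions back through step 3, keeping the best one at each stage.

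For (P), condition (2) is assumed and not tested. Already for $n=1$ and gauges $\sqrt{b_m}\,|x|$ with positive integers $b_m$, an exact test amounts to comparing sums of square roots.

### 5.1. Two Special Cases

The first case concerns models with many Euclidean distances, say for noise, and few other distances, say for road travel.

**Corollary 5.2.** *If all but $M_0$ specified gauges have the singular set $\{0\}$ with constant at most $L$, then (P$_X$) can be solved up to $2^{-L}$ in time $M(M_0+1)^nL^{O(1)}$.*

**Proof.** Run the proof of Proposition 4.5 with $u^*$ chosen for the whole objective, but build the tree without the $M_0$ exceptional terms. Add these terms unchanged to each of the $ML^{O(1)}$ leaf programs. Each leaf program is then a problem (A) with $M_0+1$ terms, and Proposition 4.3 gives it order $n-1$. □

In the polyhedral setting of [21] the solution can be made exact.

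**Corollary 5.3.** *Assume (2), let the points $a^m$ be integral, and let the $B_m^*$ be polytopes given by lists of integral vertices, each list of encoding length at most $L$. Then an optimal dual grid point can be found in time $M^nL^{O(1)}$, and one linear program yields an optimal solution of (P).*

**Proof.** A dual grid point $y$ is a sum of vertices $y^m$ of the polytopes $|w_m|B_m^*$, $w_m<0$, with $h^*(y)=\sum\langle y^m,a^m\rangle$. So $y$ and $h^*(y)$ are integral. By (2), the function $\langle y,\cdot\rangle-g$ is bounded above. It attains its maximum $g^*(y)$ at a vertex of the subdivision used in Proposition 4.2(a). By Cramer's rule, $g^*(y)$ is therefore rational with denominator at most $2^{O(L)}$.

Distinct values of $h^*-g^*$ at dual grid points thus differ by at least $2^{-O(L)}$, and $\alpha$ is one of these values by [21, Theorem 4.11]. Apply Theorem 4.7(ii) with an accuracy below this gap, and choose each maximizer $y^m$ lexicographically largest. Then $y$ is an extreme point of $\partial h(x)$, hence a dual grid point, and so it is optimal. Every minimizer $x'$ of $g-\langle y,\cdot\rangle$ satisfies $f(x')\le h^*(y)-g^*(y)=\alpha$. □

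### 5.2. Optimality of the Exponent

SETH [13] asserts that there is no $\delta'>0$ such that, for every $k$, satisfiability of $k$-CNF formulas in $V$ variables can be decided in time $O(2^{(1-\delta')V})$. In this subsection a unit ball $B$, given as in Section 2, is fixed. Its gauge is $\gamma$, and implied constants may depend on it.

**Definition 5.4.** Let $1\le s\le n-1$. The gauge $\gamma$ has a *ridge of dimension $s$* if there are a point $x_0$, an $(s+1)$-dimensional subspace $E$ and a Euclidean unit vector $\nu\in E$, all defined over the real algebraic numbers, such that
$$\gamma(x_0+z)=A(z)+\psi(\langle\nu,z\rangle)+O(\|z\|^{\lambda+\eta})\qquad(z\in E,\ z\to0).\tag{5}$$
Here $A$ is a polynomial, $\lambda\ge1$ is rational, $\eta>0$, and the function given by $\psi(t)=c_\pm|t|^\lambda$ for $\pm t\ge0$ is not a polynomial.

The norm (1) has a ridge of dimension $s$: take $x_0=e_1$, $E=\mathbb R^{s+1}\times\{0\}$, $\nu=e_{s+1}$ and $\psi(t)=|t|$.

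**Proposition 5.5.** *Let $n\ge2$. If $\gamma$ fails to be analytic at every point of some piece of a smooth hypersurface, then $\gamma$ has a ridge of dimension $n-1$.*

**Proof.** Take $P$ and $Q$ for $c=\gamma$ as in the proof of Proposition 4.3, and replace $Q$ by its squarefree part. The gauge is analytic where $Q\ne0$, and the common real zeros of $Q$ and $\nabla Q$ form a set of dimension at most $n-2$. So there is a point at which $\gamma$ is not analytic, $Q=0$ and $\nabla Q\ne0$. Choose analytic coordinates $(u,t)$ near it with $t=Q$.

In a complex neighborhood, the roots of $P$ form an unramified covering over $t\ne0$. By Puiseux's theorem with parameters, they are convergent Laurent series in $t^{1/q}$ for some integer $q\ge1$, with finitely many negative powers and coefficients analytic in $u$. On each side of $t=0$ the gauge is one of these branches, and it is bounded. Hence
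$$\gamma=\sum_{j\ge0}c_j^\pm(u)|t|^{j/q}\qquad(\pm t>0).$$
If every term were a polynomial in $t$ for all $u$, then $\gamma$ would be analytic. Let $j$ be the first index for which this fails, and put $\lambda:=j/q$. It fails on a non-empty open set of $u$, and thus at some point $x_0$ with algebraic coordinates and $Q(x_0)=0$. Since $\gamma$ is Lipschitz, $\lambda\ge1$.

The earlier terms sum to an analytic function; let $A$ be its Taylor polynomial at $x_0$ of degree $\lceil\lambda\rceil$. Substituting $t=\langle\nabla Q(x_0),z\rangle+O(\|z\|^2)$ in the remaining terms gives (5), with $\nu$ parallel to $\nabla Q(x_0)$ and $\eta=1/q$. □

**Theorem 5.6 (Lower Bound).** *Let $\gamma$ have a ridge of dimension $s\ge1$, and let $\delta>0$. Unless SETH fails, (P$_X$) cannot be solved up to $2^{-L}$ in time $M^{s+1-\delta}L^{O(1)}$. This holds even if $X$ is an $(s+1)$-dimensional cube and every $B_m$ is the image of $B$ under a rational orthogonal matrix.*

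*For the Manhattan ball and $s=n-1$, the same holds for the unconstrained problem (P) under condition (2).*

**Proof.** Put $d:=s+1\ge2$ and assume $\delta\le1$. Fix $k$ and an integer $\tau$, to be chosen at the end; implied constants may depend on both. Consider a $k$-CNF formula with $V$ variables and between $1$ and $V^{O(1)}$ clauses, where $V$ is large.

*Step 1: Encoding by hyperplanes.* Split the variables into $d\tau$ blocks of at most $\mu:=\lceil V/(d\tau)\rceil$ variables. By Bertrand's postulate there are distinct primes $p_1,\dots,p_\tau$ in $[2^\mu,2^{\mu+\tau}]$. Their product $T$ is $O(2^{V/d})$.

A point $z\in G:=\{1,\dots,T\}^d$ encodes an assignment: block $(i,j)$ is read from the last $\mu$ binary digits of $z_j\bmod p_i$. By the Chinese remainder theorem every assignment occurs. Let $\Phi(z)$ be the number of violated clauses.

The indicator function $\chi$ of the violation of one clause has period $q$ in each coordinate, where $q=O(2^{kV/(d\tau)})$ is a product of at most $k$ of the primes. Fourier inversion gives
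$$\chi(z)=\sum_{\xi\in\{1,\dots,q\}^d}\operatorname{Re}\bigl(\hat\chi(\xi)e^{2\pi\mathrm i\langle\xi,z\rangle/q}\bigr),\qquad|\hat\chi(\xi)|\le1.$$
On $G$, each summand depends only on the integer $\langle\xi,z\rangle\in[1,dqT]$. Splitting it according to this integer and summing over the clauses, we obtain
$$\Phi(z)=\sum_{i=1}^Kc_i\,\mathbf 1\bigl[\langle\xi^i,z\rangle=l_i\bigr]\qquad(z\in G).\tag{6}$$
Here $|c_i|\le1$, the $\xi^i$ are non-zero integer vectors, and the $l_i$ are positive integers. Keeping zero terms, we have
$$T,\ \|\xi^i\|_1,\ l_i\le K\le2^{(V/d)(1+k(d+1)/\tau)}V^{O(1)}.\tag{7}$$

*Step 2: A continuous model.* Fix an integer $J\ge\lambda+1$ with $J>\deg A$, and let $\Delta^J\psi$ be the $J$-th forward difference of $\psi$ with step $1$. It is locally Lipschitz. It is $O(1/(1+|t|))$, because $\psi^{(J)}(t)=O(|t|^{\lambda-J})$ for $t\ne0$.

It is not identically zero. Otherwise $\psi(t)$ would be a linear combination of $\psi(t+1),\dots,\psi(t+J)$, hence analytic at $0$, hence a polynomial by homogeneity. So there are a sign and a rational $t_0$ such that
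$$\beta(t):=\pm\Delta^J\psi(t+t_0)$$
satisfies $\beta(0)>0$. Let $\beta^*>0$ be the maximum of $\beta$, attained at $t^*$. On $[0,T+1]^d$ define
$$F_0(z):=-K^2\sum_{j=1}^d\sum_{l=1}^T\beta\bigl(K^{10}(z_j-l)\bigr),\qquad F_1(z):=\sum_{i=1}^Kc_i\,\beta\bigl(K^2(\langle\xi^i,z\rangle-l_i)\bigr).$$

We have $F_1=O(K)$ everywhere. If $\|z-\hat z\|\le K^{-5}$ for some $\hat z\in G$, then $K^2|\langle\xi^i,z-\hat z\rangle|\le K^{-2}$. So each value of $\beta$ in $F_1(z)$ differs by $O(K^{-2})$ from $\beta(0)$ times the corresponding indicator in (6) at $\hat z$. Therefore
$$F_1(z)=\beta(0)\Phi(\hat z)+O(1/K).$$

Each inner sum of $F_0$ equals its term with $l$ nearest to $z_j$, up to $O(K^{-9})$. It is thus at most $\beta^*+O(K^{-9})$, and it equals $\beta^*+O(K^{-9})$ at each point $z_j=l+K^{-10}t^*$. If $z_j$ has distance more than $K^{-5}$ from $\{1,\dots,T\}$, the inner sum is $O(K^{-5})$. This raises $F_0$ by about $\beta^*K^2$, which $F_1$ cannot offset. Consequently
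$$\min(F_0+F_1)-\min F_0=\beta(0)\min_G\Phi+O(1/K).\tag{8}$$

*Step 3: Realization by gauges.* Identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subseteq\mathbb R^n$. Put $r:=K^{-C}$ for a large integer constant $C$, and let $x=rz$ and $X:=r[0,T+1]^d$.

Each term of $F_0$ and $F_1$ is a multiple of $\beta((\langle\xi,z\rangle-l)/\rho)$ with $\rho\in\{K^{-2},K^{-10}\}$. Choose an orthogonal matrix $R$ that maps $\mathbb R^d$ onto $E$ and $\xi/\|\xi\|_2$ to $\nu$. For $\sigma=O(K)$ put
$$a(\sigma):=-R^{-1}x_0+r\sigma\xi/\|\xi\|_2^2.$$
Then $R(x-a(\sigma))=x_0+r(Rz-\sigma\nu/\|\xi\|_2)$. By (5),
$$\gamma\bigl(R(x-a(\sigma))\bigr)=A\Bigl(rRz-\frac{r\sigma\nu}{\|\xi\|_2}\Bigr)+\Bigl(\frac{r\rho}{\|\xi\|_2}\Bigr)^\lambda\psi\Bigl(\frac{\langle\xi,z\rangle-\sigma}{\rho}\Bigr)+O\bigl((rK)^{\lambda+\eta}\bigr).$$
Take the $J$-th difference over $\sigma=l-\rho(t_0+j)$, $j=0,\dots,J$, and multiply by $\pm(\|\xi\|_2/(r\rho))^\lambda$. The polynomial part cancels. We obtain a signed combination of $J+1$ gauge distances that equals
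$$\beta\bigl((\langle\xi,z\rangle-l)/\rho\bigr)+O(r^\eta K^{O(1)}),$$
where the exponent of $K$ does not depend on $C$. For large $C$, both $F_0$ and $F_0+F_1$ are thus represented on $X$, within $O(1/K)$, by $M=O(K)$ weighted distances.

All weights and points have size at most $K^{O(1)}$, and $\gamma$ is Lipschitz. Rounding the weights, points and matrices to $O(\log K)$ digits therefore preserves the error bound. To keep a matrix orthogonal, write it as a product of at most $n$ reflections and round their unit normals. Finally, multiply the weights by their common denominator, a known factor. We get two instances of (P$_X$) with $L=O(V)$. By (8), their $\varepsilon$-optimal values decide satisfiability.

*Step 4: Running time.* The construction, including the Fourier coefficients, takes time $2^{(V/d)(1+2kd/\tau)}V^{O(1)}$. By (7), the supposed algorithm takes time
$$2^{V(1-\delta/d)(1+k(d+1)/\tau)}V^{O(1)}.$$
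For large $\tau$ both are $O(2^{(1-\delta/(2d))V})$. The saving $\delta/(2d)$ does not depend on $k$, so SETH fails.

*Step 5: The unconstrained problem.* The Manhattan norm has a ridge of dimension $n-1$ by Proposition 5.5, and $X$ is then a full cube. Add Manhattan attraction points at two opposite corners of $X$, with an integer weight $W=K^{O(1)}$ exceeding the Lipschitz constant of $f$ for the Manhattan norm. This adds a known constant plus $2W$ times the Manhattan distance to $X$. The unconstrained infimum is then finite and equals that constant plus $\min_Xf$. □

In the Manhattan case we may instead round all data, including the matrix entries, to a common denominator and then rescale. This produces instances of the kind in Corollary 5.3. Under SETH, the exponent $n$ there is optimal as well for $n\ge2$.

**Corollary 5.7.** *Assume SETH, and let $n\ge2$. Consider (P$_X$) with all $B_m$ images of a fixed unit ball $B$ under given rational orthogonal matrices. Let $\omega(B)$ be the infimum of all $\omega\ge1$ such that it can be solved up to $2^{-L}$ in time $M^\omega L^{O(1)}$.*

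*(i) For the norm (1), $\omega(B)=s+1$.*

*(ii) For every polytope $B$, $\omega(B)=n$.*

*(iii) For the $\ell_p$ ball with rational $p\ge1$, $\omega(B)=1$ if $p$ is an even integer, and $\omega(B)=n$ otherwise.*

*(iv) For $n=2$, $\omega(B)=1$ if $\gamma$ is analytic off the origin, and $\omega(B)=2$ otherwise.*

**Proof.** The upper bounds follow from Theorem 4.7 and Example 3.3. The lower bound in (i) is Theorem 5.6. In the remaining non-analytic cases Proposition 5.5 supplies the ridge. A polyhedral gauge is not analytic between adjacent cones of linearity. The $\ell_p$ norm is not analytic on the coordinate hyperplanes unless $p$ is an even integer. A planar gauge that is not analytic at some $x\ne0$ is not analytic anywhere on the ray through $x$. □

## 6. Conclusion

We have extended the polyhedral discretization of [21] to a high-precision discretization for mixed semialgebraic gauges in fixed dimension. Singular sets of dimension $s$ with polynomially bounded constants lead to $M^{s+1}L^{O(1)}$ small polynomial programs, and Euclidean distances lead to nearly linear time. Under SETH, each exponent from $2$ to $n$ is optimal for its class.

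Outside the polyhedral case our solutions are approximate. The exponent of $L$ grows with $n$, and we make no claim of practical efficiency. The unconstrained problem is covered under the assumptions of Proposition 4.2, and the lower bound uses differently oriented copies of a unit ball. For $n\ge3$, we have not determined $\omega(B)$ for every individual ball.
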